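# Algebraic Universality of the Fuzzy $K$-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy $K$-means problem asks for $K$ means and a soft assignment of the input points to them. Blömer, Brauer and Bujna found six integers whose optimal fuzzy 2-means cannot be written with radicals. We ask which numbers can be optimal fuzzy means, and show that all real algebraic numbers can, already for two clusters on the line with fuzzifier $m=2$. Given such a number of degree $n$, we construct in polynomial time at most $2n+2$ weighted integers whose unique optimal solution has it as a mean. Linearly many points are necessary in the worst case. For two clusters in any dimension, all coordinates of the solution but one can be prescribed at once, and the exception cannot be removed. Universality holds for every fixed $K\ge2$. If the dimension may grow linearly with $n$, it also holds for every integer fuzzifier and for unweighted sets.

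## 1 Introduction

A clustering algorithm summarizes a point set by a few representatives. The numbers needed to write down the best representatives limit what an exact algorithm can look like. In the $K$-means problem each point belongs to one cluster, so the optimal means are centroids of subsets and are rational for rational input. In the *fuzzy $K$-means* problem each point is shared among all clusters, and the optimal means solve a nonlinear system of equations.

### 1.1 Fuzzy $K$-Means

The objective goes back to Dunn [9] and Bezdek et al. [4]. We use the weighted form from [5]. An *instance* is a finite nonempty set $X\subset\mathbb R^D$ with weights $w(x)>0$. It is *rational* if all coordinates and weights are. Throughout, $K\ge2$ and the fuzzifier $m\ge 2$ are integers.

**Problem 1 (Fuzzy $K$-means).** Find means $\mu=(\mu_1,\dots,\mu_K)$ in $\mathbb R^D$ and memberships $r_k(x)\ge0$ with $\sum_kr_k(x)=1$ that minimize
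$$\sum_{x\in X}w(x)\sum_{k=1}^K r_k(x)^m\|x-\mu_k\|^2 .$$

Fix distinct means and put $d_k=\|x-\mu_k\|^2$ and $t_k=d_k^{1/(m-1)}$. The best memberships of $x$ are
$$r_k=\frac{t_k^{-1}}{\sum_l t_l^{-1}}=\frac{\prod_{l\ne k}t_l}{\sum_i\prod_{l\ne i}t_l}.\tag{1}$$
The cost of $\mu$ is then $\phi(\mu)=\sum_xw(x)f(x;\mu)$, where $f=(\sum_lt_l^{-1})^{1-m}$. As in [5, Lemma 1], for all means we have
$$K^{1-m}\min_kd_k\le f\le\min_kd_k.\tag{2}$$
For distinct means, $f$ is continuously differentiable in $\mu$ with gradient $-2g$, where
$$g=(g_1,\dots,g_K),\qquad g_k(x;\mu)=r_k^m\,(x-\mu_k).\tag{3}$$
We call $\mu$ *stationary* if $\sum_xw(x)g(x;\mu)=0$. These are the fixed points of the usual alternating algorithm, and optimal solutions with distinct means are among them.

Uniqueness of a solution always means uniqueness up to the order of the means. By the Tarski–Seidenberg theorem, a unique optimal solution of a rational instance has algebraic coordinates. We study the converse.

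**Question.** For a fixed number of clusters, which algebraic numbers are optimal fuzzy means of a rational instance?

### 1.2 Related Work

Bajaj [2] proved that the geometric median is in general not expressible by radicals. Blömer, Brauer and Bujna [5] proved the same for fuzzy 2-means with $m=2$. For $X=\{\pm1,\pm2,\pm3\}$ they obtain means whose square has Galois group $S_6$. They also give approximation algorithms, and in [6] coresets. As far as we know, nothing beyond this example has been published about the numbers that occur.

Universality theorems are known for point configurations [11], Nash equilibria [7, 8], the art gallery problem [1] and the training of neural networks [3]. These constructions simulate a polynomial with auxiliary points, strategies, guards or neurons, whose number grows with the polynomial. With two means on a line there is no room for such a simulation, and our method is different.

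We use several classical tools: the Minkowski embedding of a number field, separation of convex cones, linear programming and Lagrange's four-square theorem. Second-derivative tests for local optimality of fuzzy means appear in [10].

### 1.3 Overview

Section 2 states the results and Section 3 introduces the techniques. Section 4 shows how they fit together. Section 5 lists open problems. All remaining proofs are in Section 6.

## 2 Our Contribution

From now on, $F\subset\mathbb R$ is a number field of degree $n$, and $e_1$ is the first unit vector.

### 2.1 Universality

**Theorem 1.** *Let $m=2$, $K\ge2$, $D\ge1$ and $\alpha_1,\dots,\alpha_K\in F^D$. There is an instance of at most $nKD+K$ points in $\mathbb Z^D$, with integer weights, whose optimal solution is unique and satisfies*
$$\mu_1=\alpha_1\qquad\text{and}\qquad \mu_k\in\alpha_k+Fe_1\quad(k\ge2).$$
*For fixed $K$ and $D$, the instance can be computed in polynomial time.*

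For the running time, $F=\mathbb Q(\theta)$ is given by the minimal polynomial and an isolating interval of $\theta$. Elements of $F$ are given in the power basis.

**Corollary 1.** *Let $m=2$. Every real algebraic number $\alpha$ of degree $n$ is a mean of the unique optimal fuzzy 2-means solution of at most $2n+2$ weighted integers. The means and memberships of this solution generate exactly $\mathbb Q(\alpha)$.*

Thus, finding a given real root of an arbitrary polynomial reduces to fuzzy 2-means on the line. Every real number field occurs, and so do arbitrarily large symmetric Galois groups. In particular, the problem remains unsolvable if we allow, besides radicals, the roots of all polynomials up to any fixed degree.

For $m\ge3$, the memberships (1) involve radicals. Additional dimensions let us control these radicals and remove the weights.

**Theorem 2.** *Let $m,K\ge2$ and $\alpha_1,\dots,\alpha_K\in F^D$. Put $E=2$ if $m=2$, and $E=n(K-1)+4$ otherwise. There is a finite unweighted set $X\subset\mathbb Q^{D+E}$ whose optimal solution is unique and has all coordinates and memberships in $F$. Moreover, $\mu_1=(\alpha_1,0)$, and each $\mu_k$ agrees with $\alpha_k$ in the coordinates $2,\dots,D$.*

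### 2.2 Limits of Universality

For $K=2$, Theorem 1 prescribes $2D-1$ of the $2D$ coordinates. This is best possible.

**Theorem 3.** *Let $m$ be even, $K\ge2$ and $D\ge1$. Some tuple of $K$ distinct points in $\mathbb Q(\sqrt2)^D$ is not stationary for any rational instance. For $m=K=2$ and $D=1$, one such tuple is $(\sqrt2-1,\sqrt2+1)$.*

For fixed $K$ and $D$, the number of points in Theorem 1 is optimal up to a constant factor.

**Theorem 4.** *For all $m$, $K$, $D$ and $F$, there is an $\alpha\in F$ with the following property. Every rational instance in $\mathbb R^D$ with a unique optimal solution that has $\alpha$ as a coordinate of a mean contains at least $n/(D+1)$ points.*

## 3 Our Main Techniques

We choose the solution first and the instance afterwards. The advantage is that stationarity is linear in the weights.

### 3.1 From Stationary to Optimal Solutions

A stationary solution with tight clusters is globally optimal. The following lemma puts no upper bound on the total weight, which will be very large.

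**Lemma 1.** *There is an $\varepsilon=\varepsilon(K,m)>0$ such that the following holds in every dimension. Let $\mu$ be stationary with $\phi(\mu)\le\varepsilon$ and $\|\mu_k-\mu_l\|\ge1$ for $k\neq l$. Suppose that for each $k$, the points within distance $1/8$ of $\mu_k$ have total weight at least $1$. Then $\mu$ is the unique optimal solution.*

### 3.2 Conjugate Solutions

Let $\sigma_0,\dots,\sigma_J$ list the real embeddings of $F$ and one embedding from each complex conjugate pair. Let $\sigma_0$ be the inclusion. Put $\mathbb F_j=\mathbb R$ if $\sigma_j$ is real and $\mathbb F_j=\mathbb C$ otherwise. The Minkowski embedding maps a $\mathbb Q$-basis of $F$ to an $\mathbb R$-basis of $\prod_j\mathbb F_j$, so its image is dense. It identifies $F^{KD}$ with the rational points of
$$V=\prod_{j=0}^J\mathbb F_j^{KD},\qquad \dim_{\mathbb R}V=nKD.$$

For $m=2$, rational weights that make $\mu$ stationary also make every conjugate $\sigma_j\mu$ stationary. Conversely, real weights that do so for all conjugates solve a rational linear system, and so they can be replaced by rational weights. The difficulty is to keep the weights nonnegative.

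Conjugates may be complex. For $x\in\mathbb R^D$ and $\nu\in(\mathbb C^D)^K$, put $d_k=\langle x-\nu_k,x-\nu_k\rangle$, where $\langle\cdot,\cdot\rangle$ is the standard *bilinear* form. A *branch* is a choice of roots $t_k^{m-1}=d_k$ for which the last denominator in (1) is nonzero. It defines $r_k$ and $g(x;\nu)$ by (1) and (3). If no $d_k$ vanishes, a branch continues analytically to nearby $(x,\nu)$. For distinct real means, the *positive branch* consists of the nonnegative roots. For $m=2$ there is at most one branch.

### 3.3 Gadgets

A family of vectors *positively spans* a real vector space if every vector is a nonnegative combination of its members.

**Observation 1.** *If a finite family positively spans, there is an $M$ such that every $v$ is a nonnegative combination with coefficient sum at most $M\|v\|$. This remains true, with $2M$, if each member is moved by at most $1/(2M)$.*

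For the first statement, represent a basis and its negatives. For the second, the old coefficients leave a residual of norm at most $\|v\|/2$, and we iterate.

**Definition 1.** A *template* is a tuple $b$ of $K$ distinct complex numbers with $b_1=0$. We identify $b_k$ with $b_ke_1$. Put $\mathbb F=\mathbb R$ if $b$ is real and $\mathbb F=\mathbb C$ otherwise. A *gadget* for $b$ is a finite family of points $p\in\mathbb Q^D$, each with a branch at $(p,b)$, such that the vectors
$$(p,\ g(p;b))$$
positively span $\mathbb R^D\times\mathbb F^{KD}$. We require that no $d_k$ vanishes, and that the branches are positive if $b$ is real.

**Lemma 2.** *For all $K$, $D$ and $m$, the real template $(0,2,\dots,2K-2)$ has a gadget. So does some non-real template with entries in $\mathbb Q(i)$.*

A gadget can produce any value of $\sum_p w(p)g(p;b)$ while its first moment $\sum_pw(p)p$ vanishes. We will see that, to leading order, solutions at much larger or much smaller scales depend on the gadget only through this moment.

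## 4 Proof Sketches

### 4.1 One Scale per Conjugate (Theorem 1)

Fix the two templates and gadgets of Lemma 2. Let $b^{(j)}$ and $P_j$ be the real ones if $\sigma_j$ is real, and the non-real ones otherwise. Call $\mu\in(F^D)^K$ *$\delta$-layered* if
$$\|\sigma_j\mu-\delta^jb^{(j)}\|\le\delta^{J+1}\qquad(j=0,\dots,J).$$

Our instance consists of the $K$ *anchors* $b^{(0)}_k$, each of weight 1, and the *gadget points* $\delta^jp$ with $p\in P_j$. Coinciding points are merged only at the end. By (2), the cost of a $\delta$-layered $\mu$ is at most
$$B(w)=K\delta^2+2\sum_{j}\sum_{p\in P_j}w(\delta^jp)\,\delta^{2j}(\|p\|^2+1).$$

**Proposition 1.** *There is an integer $C=C(K,D,m)\ge16$ with the following property. Let $\delta=(Cn)^{1-m}$ and let $\mu$ be $\delta$-layered. One can choose a branch at each $(x,\sigma_j\mu)$, positive if $\sigma_j$ is real, such that the vectors $G(x)=(g(x;\sigma_j\mu))_j\in V$ satisfy:*

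*(a) The vectors of the gadget points positively span $V$.*

*(b) There are weights $w\ge0$, equal to $1$ on the anchors, with $\sum_xw(x)G(x)=0$ and $B(w)<\varepsilon$.*

The proof is in Section 6.3. Theorem 1 follows directly.

*Proof of Theorem 1.* Put $\gamma_1=0$. By density, choose $\gamma_2,\dots,\gamma_K\in F$ with
$$|\sigma_j\gamma_k-\delta^jb_k^{(j)}|\le\delta^{J+1}/(2K)\qquad\text{for all }j.$$
Let $L$ be a common denominator of the gadget points, so large that $\|\sigma_j\alpha_k\|/L\le\delta^{J+1}/(2K)$ for all $j$ and $k$. Then
$$\mu_k=\gamma_ke_1+\alpha_k/L\tag{4}$$
defines a $\delta$-layered tuple.

Since $m=2$, the vector $G(x)$ is the Minkowski embedding of $g(x;\mu)\in F^{KD}$. Hence $\sum_xw(x)G(x)=0$ is a system of $nKD$ rational linear equations in the weights of the gadget points. Minimize $B$ over its nonnegative solutions. By (b), the minimum is below $\varepsilon$. It is attained at a vertex, which is rational and has at most $nKD$ nonzero entries.

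For these weights, $\mu$ is stationary, and by Lemma 1 it is the unique optimal solution. Delete the points of weight zero, multiply all points by $L$, and clear the denominators of the weights. The optimal means become $\alpha_k+L\gamma_ke_1$.

For fixed $K$ and $D$, the gadgets are fixed and $\log(1/\delta^{J+1})=O(n\log(2n))$. We obtain the $\gamma_k$ by solving a Vandermonde system in the conjugates of $\theta$ and rounding. By the standard root separation bounds, polynomially many bits suffice. The remaining steps are arithmetic in $F$ and one linear program of polynomial size. ∎

### 4.2 Memberships in the Field (Theorem 2)

For $m\ge3$, the argument above needs the ratios $d_k/d_1$ to be $(m-1)$-th powers in $F$. We append a $\mathbb Q$-basis of $F$ to each of $\mu_2,\dots,\mu_K$, in separate blocks of coordinates. A small rational move of a point within block $k$ then changes $d_k-d_1$ by any desired small element of $F$. Four more coordinates keep the norm of the point fixed. They also provide room to replace weights by distinct points. The details are in Section 6.4.

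## 5 Future Work & Open Problems

Our results leave three cases open.

- For $m\ge3$, our dimension grows with $n$. Does universality hold in a fixed dimension?
- For $K\ge3$, Theorem 1 leaves $K-1$ coordinates uncontrolled, while Theorem 3 only shows that one must be. What is the right number?
- For $m=2$, we obtain every real algebraic number from multisets on the line and from sets in $\mathbb Q^3$. Do sets on the line suffice?

## 6 Full Proofs

### 6.1 Tight Clusters (Proof of Lemma 1)

Let $\phi(\mu')\le\phi(\mu)$. If $\varepsilon<K^{1-m}/64$, then (2) shows that each $\mu_k$ has a mean of $\mu'$ within distance $1/4$. After relabeling, $v=\mu'-\mu$ satisfies $\|v_k\|\le1/4$ for all $k$. Suppose that $v\ne0$, and consider $\mu+\tau v$ for $\tau\in[0,1]$. These means stay at least $1/2$ apart.

For $x\in X$, let $\mu_k$ with $k=k(x)$ be a nearest mean of $\mu$. For $l\ne k$ we have $\|x-\mu_l\|\ge1/2$, and so $\|x-\mu'_k\|\le3\|x-\mu'_l\|$. Since $d_k$ is convex in $\tau$, (2) gives
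$$\sum_xw(x)\,d_{k(x)}\le10K^{m-1}\varepsilon\qquad\text{for all }\tau.\tag{5}$$

Dots denote derivatives in $\tau$. Assume that no $d_l$ vanishes, and put $u_l=\dot d_l/d_l$ and $\bar u=\sum_lr_lu_l$. We have $f=r_l^{m-1}d_l$ for every $l$, as well as $\dot f=\sum_lr_l^m\dot d_l$ and $\dot r_l=-r_l(u_l-\bar u)/(m-1)$. Therefore
$$\ddot f=2\sum_lr_l^m\|v_l\|^2-\frac m{m-1}\,f\sum_lr_l(u_l-\bar u)^2 .$$
The last sum is at most $\sum_{l\ne k}r_l(u_l-u_k)^2\le2\sum_{l\ne k}r_l(u_l^2+u_k^2)$. By Cauchy–Schwarz, $fu_l^2\le4r_l^{m-1}\|v_l\|^2$. With $q=1-r_k$ and $c=2m+16$, we obtain
$$\ddot f\ge(2-cq)\|v_k\|^2-16q^m\|v\|^2\ge\|v_k\|^2-(c^{m-1}+16)\,q^{m-1}\|v\|^2,$$
where the second step uses $cq\le1+(cq)^{m-1}$.

Moreover, $q^{m-1}\le16K^{m-1}d_k$. This is trivial if $d_k\ge1/16$. Otherwise $d_l\ge1/16$ for $l\ne k$, and so $r_l\le t_k/t_l\le(16d_k)^{1/(m-1)}$. Thus
$$\ddot f\ge\|v_k\|^2-c'd_k\|v\|^2,\qquad c'=c'(K,m).$$
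This also holds if some $d_l$ vanishes identically, since then $l=k$, $v_k=0$ and $f\equiv0$.

Each index is $k(x)$ for points of total weight at least 1. By (5), for all but finitely many $\tau$,
$$\ddot\phi\ge(1-10c'K^{m-1}\varepsilon)\|v\|^2.$$
This is positive for small $\varepsilon$. Since $\dot\phi$ is continuous and vanishes at $\tau=0$, we get $\phi(\mu')>\phi(\mu)$, a contradiction. ∎

### 6.2 Existence of Gadgets (Proof of Lemma 2)

A convex cone other than the whole space lies in a closed half-space. Consider therefore
$$H(x)=\langle\lambda,x\rangle+\operatorname{Re}\sum_kr_k^m\langle a_k,x-b_k\rangle,\qquad\lambda\in\mathbb R^D,\ a_k\in\mathbb F^D.$$
It suffices to show that if $H\ge0$ for all real $x$ and all branches allowed in Definition 1, then $\lambda$ and all $a_k$ vanish. Indeed, finitely many vectors $(x,g(x;b))$ then positively span, and by Observation 1 we can make the points rational.

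**Expansion at a real mean.** Put $s=2/(m-1)$. Let $b_k$ be real, and let $x=b_k+\tau y$ for a real unit vector $y$ and real $\tau\to0$. Fix analytic roots $t_l$ near $b_k$ for $l\ne k$, and put $S=\sum_{l\ne k}t_l^{-1}$. Then
$$r_k=(1+t_kS)^{-1},\qquad r_l=t_kt_l^{-1}(1+t_kS)^{-1}.\tag{6}$$
Let $S_k$ be the value of $S$ at $b_k$. With $t_k=|\tau|^s$, we get
$$H=\langle\lambda,b_k\rangle+\tau\langle\lambda+\operatorname{Re}a_k,y\rangle-m\tau|\tau|^s\langle\operatorname{Re}(S_ka_k),y\rangle+o(|\tau|^{1+s}).$$
The second and third terms are odd in $\tau$. Hence $H\ge0$ implies
$$\langle\lambda,b_k\rangle=0\quad\Longrightarrow\quad\lambda+\operatorname{Re}a_k=0\ \text{ and }\ \operatorname{Re}(S_ka_k)=0.\tag{7}$$
The premise always holds for $k=1$.

**The real template.** Here $a_k$ is real and $S_k>0$. For $k=1$, (7) gives $a_1=\lambda=0$. It then gives $a_k=0$ for every $k$.

**A non-real template for $m\ge3$.** In the real template, replace $b_2$ by $\beta=2+i\kappa$ for a small rational $\kappa>0$. We use principal roots unless stated otherwise. For $k\ne2$, exactly one summand of $S_k$ is non-real, so $S_k$ has a small nonzero argument. Hence $S_k$ and $S_k^{m-2}$ are non-real. So are $\beta^{-sm}$ and $\beta^{1-sm}$.

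Near $b_1=0$, we may take $t_1=\zeta|\tau|^s$ for any $\zeta$ with $\zeta^{m-1}=1$. Expand the $m$-th powers of (6) in $t_1$ and average over $\zeta$. Only exponents divisible by $m-1$ survive. Since $\lambda+\operatorname{Re}a_1=0$, the average of $H$ is
$$\binom{-m}{m-1}\tau^3\langle\operatorname{Re}(S_1^{m-1}a_1),y\rangle+O(\tau^4).$$
It is nonnegative, so $\operatorname{Re}(S_1^{m-1}a_1)=0$. Together with $\operatorname{Re}(S_1a_1)=0$, this gives $a_1=0$ and hence $\lambda=0$. Now (7) gives $a_k=0$ for $k\ge3$.

We are left with $H=\operatorname{Re}(r_2^m\langle a_2,x-\beta e_1\rangle)$. Since $r_2\to1/K$ at infinity, $\operatorname{Re}a_2=0$. As $x=\tau y\to0$,
$$H/|\tau|^{sm}\to-\operatorname{Re}\big(\zeta\beta^{1-sm}\langle a_2,e_1\rangle\big).$$
These limits are nonnegative and their sum over $\zeta$ is zero, so they all vanish. Taking $\zeta=1$ yields $\langle a_2,e_1\rangle=0$.

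The reflection in the first axis preserves every $d_k$, and it now changes the sign of $H$. Thus $H\equiv0$. Since $r_2^m$ is non-real near $0$ for $\zeta=1$, we conclude that $a_2=0$.

**A non-real template for $m=2$.** Call a template *regular* if $\beta=b_2$ is its only non-real entry and
$$U(x)=\sum_k(x-b_k)^{-2}$$
has no real zero. We construct a regular template with a gadget in three steps.

*Step 1: $D=1$ and $K=2$.* Let $z=1+i\kappa$ and $\beta=(1+i)z$ with small rational $\kappa>0$. Then $x^2+(x-\beta)^2=2(x-z)(x-iz)$. So $(0,\beta)$ is regular, and
$$H=\lambda x+\operatorname{Re}\frac{Q(x)}{4(x-z)^2(x-iz)^2},\qquad Q(x)=a_1x(x-\beta)^4+a_2x^4(x-\beta).$$
Suppose that along a sequence $\kappa\to0$ there are nonnegative functions $H$ with coefficient vectors of norm 1. Pass to a convergent subsequence, and use the same letters for the limits. Now $\beta=1+i$.

At $x=1+\kappa y$, the values $\kappa^2H$ tend to
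$$\operatorname{Re}\frac{Q(1)}{-8i(y-i)^2}.$$
As $y$ ranges over $\mathbb R$, the argument of $(y-i)^{-2}$ ranges over $(0,2\pi)$. Hence $Q(1)=0$, which means $a_2=-ia_1$.

Then $Q'(1)=3i(1+i)a_1$, so the limiting fraction has at most a simple pole at 1, with residue $-\frac38(1+i)a_1$. The limit of $H$ is nonnegative on both sides of 1, so $\operatorname{Re}((1+i)a_1)=0$. In the limit, (7) gives $\lambda=-\operatorname{Re}a_1$ and $\operatorname{Re}(a_1/(2i))=0$. Thus all coefficients vanish, a contradiction. So every sufficiently small $\kappa$ works.

*Step 2: $D=1$, from $K$ to $K+1$.* Let $b$ be regular and have a gadget. Append a large integer $R$. A real zero of the new function $U$ makes $(x-\beta)^2$ real, so it equals $\operatorname{Re}\beta$. Hence $(b,R)$ is regular for large $R$.

Suppose that for arbitrarily large $R$ there is a nonnegative $H$ with coefficients $c=(\lambda,a_1,\dots,a_K)$ and $a=a_{K+1}$, not all zero. On some vector of the old gadget, the functional $c$ is at most $-\gamma\|c\|$, where $\gamma>0$ depends only on the gadget. At the points of this gadget, appending $R$ changes $g_1,\dots,g_K$ by $o(1)$, and $g_{K+1}=O(R^{-3})$. So we may normalize $|a|=1$, and then $\|c\|=O(R^{-3})$.

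Now let $x=R\xi$ with $\xi\in[1/2,2]$. The terms belonging to $c$ contribute $O(R^{-2})$ to $H$. In terms of the old function $U$,
$$r_{K+1}=\big(1+(x-R)^2U(x)\big)^{-1},\qquad U(x)=Kx^{-2}+2x^{-3}\textstyle\sum_kb_k+O(R^{-4}).$$
With $\psi=(1+K(\xi-1)^2/\xi^2)^{-1}$, it follows that
$$\operatorname{Re}g_{K+1}=R(\xi-1)\psi^2+O(1),\qquad \operatorname{Im}g_{K+1}=-4\operatorname{Im}(\beta)\,(\xi-1)^3\psi^3\xi^{-3}+O(1/R).$$
Divide $H$ by $\|(R\operatorname{Re}a,\operatorname{Im}a)\|\ge1$ and pass to a limit. We obtain real numbers $(A_1,A_2)\ne(0,0)$ with
$$A_1(\xi-1)\psi^2+A_2(\xi-1)^3\psi^3\xi^{-3}\ge0.$$
The left side changes sign at $\xi=1$, a contradiction.

*Step 3: arbitrary $D$.* Take the template from the first two steps. Restricting $H$ to the first axis shows that the first coordinates of $\lambda$ and of all $a_k$ vanish. By reflection, $H\equiv0$. Differentiating in a direction $e_j$ with $j\ge2$, at points of the axis, gives
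$$h+\bar h=-2\lambda_j,\qquad h(x)=\sum_ka_{k,j}\,r_k(x)^2,$$
where $\bar h$ is the rational function with conjugated coefficients.

A pole of $h$ is therefore a common zero of $U$ and $\bar U$. It satisfies $(x-\beta)^2=(x-\bar\beta)^2$, so it is real, which regularity excludes. As $h$ is bounded at infinity, it is a constant $h_0$. Evaluating at $b_k$ gives $a_{k,j}=h_0$, and evaluating at infinity gives $h_0=h_0/K$. Hence all coefficients vanish. ∎

### 6.3 Combining the Scales (Proof of Proposition 1)

Put $\eta=\delta^{1/(m-1)}=1/(Cn)$, so that $\delta\le\eta$. Implied constants depend only on $K$, $D$ and $m$, and $C$ is large compared to them. For $p\in P_j$, homogeneity shows that component $i$ of $\delta^{-j}G(\delta^jp)$ equals $g(p;\nu)$, where
$$\nu=\delta^{-j}\sigma_i\mu=\delta^{i-j}b^{(i)}+O(\delta).$$
There are three cases.

- If $i=j$, continue the branch of the gadget. Then $g(p;\nu)=g(p;b^{(j)})+O(\delta)$.
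- If $i>j$, then $d_k=\|p\|^2+O(\delta)$ for all $k$, and $p\ne0$. Principal roots give $g(p;\nu)=K^{-m}(p,\dots,p)+O(\delta)$.
- If $i<j$, put $T=\delta^{i-j}\ge1/\delta$. Then $d_1=O(1)$, and $|d_l|=\Theta(T^2)$ for $l\ge2$. Any choice of roots gives $r_1=1+O(\eta)$ and $r_l^m=O(T^{-2})$. Hence $g(p;\nu)=(p,0,\dots,0)+O(\eta)$.

In each case we take the positive branch if $\sigma_i$ is real.

Let $V$ carry the maximum of the norms of its components, and let $v\in V$. By Observation 1, there are $c_{j,p}\ge0$ with
$$\sum_{p\in P_j}c_{j,p}\,\big(p,g(p;b^{(j)})\big)=(0,v_j),\qquad\sum_{p\in P_j}c_{j,p}\le M\|v_j\|.$$
Form the sum $\sum_{j,p}c_{j,p}\delta^{-j}G(\delta^jp)$. The leading terms for $i\ne j$ cancel, because $\sum_pc_{j,p}\,p=0$. So the sum differs from $v$ by $O(n\eta)\|v\|=O(1/C)\|v\|$. Iterating on the residual yields an exact nonnegative representation of $v$ with
$$\sum_{p\in P_j}c_{j,p}\le M\|v_j\|+O(1/C)\|v\|.\tag{8}$$
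This proves (a).

Next consider the anchors. Each lies within $\delta$ of a mean of $\mu$, so component 0 of its vector is $O(\delta)$. For components $i\ge1$, treat the nonzero anchors as in the second case above. At the anchor $0$ we have $d_1/d_l=O(\delta^2)$ for $l\ge2$, so every choice of roots gives bounded memberships. Thus all components with $i\ge1$ are $O(1)$.

Let $v$ be minus the sum of the anchor vectors, and put $w(\delta^jp)=\delta^{-j}c_{j,p}$. Then $\sum_xw(x)G(x)=0$. By (8), the coefficient sums are $O(1/C)$ for $j=0$ and $O(1)$ for $j\ge1$. Therefore
$$B(w)=K\delta^2+O\Big(\sum_j\delta^j\sum_{p\in P_j}c_{j,p}\Big)=O(1/C),$$
which proves (b). ∎

### 6.4 All Fuzzifiers and Unweighted Sets (Proof of Theorem 2)

First let $m\ge3$ and $D'=D+n(K-1)$. Divide the new coordinates into blocks of length $n$, numbered $2,\dots,K$. Extend $\alpha_1$ by zeros. For $k\ge2$, extend $\alpha_k$ by a $\mathbb Q$-basis of $F$ in block $k$ and by zeros elsewhere. Define $\mu$ by (4) and apply Proposition 1, both in dimension $D'$.

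**Claim.** *Let $x$ be an anchor or a gadget point. There are $x'\in\mathbb Q^{D'}$ and a rational $\rho>0$ such that the points $(x',y)$ with $\|y\|^2=\rho$ have memberships $r'\in F^K$ with respect to the means $(\mu_k,0)$. Moreover, $(x',\rho)$ can be taken arbitrarily close to $(x,0)$, with each $\sigma_jr'$ arbitrarily close to the memberships of the chosen branch at $(x,\sigma_j\mu)$.*

*Proof.* Fix a small rational $\rho_0>0$. The elements $\Delta_k=\|x-\mu_k\|^2+\rho_0$ of $F$ are nonzero. Choose $(m-1)$-th roots $t_{j,k}$ of $\sigma_j\Delta_k$ close to those of the chosen branch, and positive if $\sigma_j$ is real.

Put $u_1=1$. By density, there are positive $u_2,\dots,u_K\in F$ with $\sigma_ju_k$ arbitrarily close to $t_{j,k}/t_{j,1}$ for all $j$. Then $u_k^{m-1}\Delta_1-\Delta_k$ is arbitrarily small under every embedding. Block $k$ of $\mu_k$ is a basis of $F$. So there is an arbitrarily small rational vector $z$, supported on the new blocks, with
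$$-2\langle z,\mu_k\rangle=u_k^{m-1}\Delta_1-\Delta_k\qquad(k=1,\dots,K).$$
For $k=1$, both sides are zero. Put $x'=x+z$ and $\rho=\rho_0+\|x\|^2-\|x'\|^2$, which is positive for small $z$. Then
$$\|x'-\mu_k\|^2+\rho=\Delta_k-2\langle z,\mu_k\rangle=u_k^{m-1}\Delta_1.$$
Hence $r'_k=u_k^{-1}/\sum_lu_l^{-1}$, and the claim follows from the continuity of (1). ∎

The vector $G'(x)=((r'_k)^m(x'-\mu_k))_k$ lies in $F^{KD'}$, and its image in $V$ is arbitrarily close to $G(x)$. By Proposition 1 and Observation 1, adding arbitrarily small weights to the gadget points achieves $\sum_xw(x)G'(x)=0$. The cost stays below $\varepsilon$. The nonnegative solutions of this system with anchor weights 1 form a rational polyhedron. Its rational points are dense in it, so we may assume that the weights are rational, with common denominator $W$.

By the four-square theorem, each sphere $\|y\|^2=\rho$ in $\mathbb R^4$ has a rational point, and hence infinitely many. Replace $x$ by $Ww(x)$ pairs $(x',\pm y)$, such that all resulting points are distinct. Give every point the weight $1/(2W)$.

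The last four coordinates of $g_k$ cancel within each pair, so the means $(\mu_k,0)$ are stationary. By Lemma 1, they form the unique optimal solution. All weights are equal and can be dropped. Multiplying the points by $L$ finishes the proof for $m\ge3$.

For $m=2$, the claim holds with $D'=D$, $x'=x$ and any small rational $\rho>0$. We take $\rho$ to be a square and choose the points $y$ on a circle in $\mathbb Q^2$. ∎

### 6.5 Forbidden Solutions (Proof of Theorem 3)

Let $\mu_k^\pm=(b_k\pm T\sqrt2)e_1$, where the $b_k$ are distinct integers and $T\in\mathbb N$. Suppose that $\mu^+$ is stationary for a rational instance. We first show that $\mu^-$ is stationary too.

Adjoin to $\mathbb Q(\sqrt2)$ all the real numbers $t_k(x)$ with $x\in X$. Since $m-1$ is odd, this can be done by successively adjoining real roots of odd prime order $p$. Over a real field, each such step has degree $1$ or $p$. The extension therefore has odd degree, so $\sqrt2\mapsto-\sqrt2$ extends to a real embedding of it. Real roots of odd order are unique, so this embedding maps the memberships of $\mu^+$ to those of $\mu^-$. Hence $\mu^-$ is stationary.

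For $\mu=\mu^\pm$, we have $r_1=1/K+O(1/\|x-\mu_1\|)$ at infinity. So $g_1(x;\mu)-K^{-m}(x-\mu_1)$ is bounded on $\mathbb R^D$, and by translation invariance the bound does not depend on $T$. Averaging over $X$ shows that the weighted centroid lies within a constant distance of both $\mu_1^+$ and $\mu_1^-$. This is impossible for large $T$.

Finally, let $m=K=2$ and $D=1$. For the means $c\pm1$ and $y=x-c$, we compute
$$2(g_1+g_2)=y-\frac{4y}{(1+y^2)^2}.$$
The last fraction has absolute value at most $3\sqrt3/4<\sqrt2$. So the centroid would be at distance less than $\sqrt2$ from both $c=\sqrt2$ and $c=-\sqrt2$, which is impossible. ∎

### 6.6 The Number of Points (Proof of Theorem 4)

Fix $N$ with $N(D+1)<n$, and view instances with $N$ points as vectors $X\in\mathbb R^{N(D+1)}$. Consider the pairs $(X,\alpha)$ such that $X$ has a unique optimal solution and $\alpha$ is a coordinate of one of its means. By the Tarski–Seidenberg theorem, this set is described by the signs of finitely many polynomials $Q\in\mathbb Q[X,y]$.

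For each such pair, some $Q(X,\cdot)$ is a nonzero polynomial that vanishes at $\alpha$. Otherwise all signs would be constant near $\alpha$, and the solution would have infinitely many coordinates. If $X$ is rational and $\alpha\in F$, the images of $\alpha$ under all $n$ embeddings of $F$ are roots of this polynomial as well. Their vector therefore lies in
$$\{y\in\mathbb C^n:\ \exists X\in\mathbb C^{N(D+1)}\text{ with }Q(X,\cdot)\not\equiv0\text{ and }Q(X,y_1)=\dots=Q(X,y_n)=0\}.$$
Each $X$ contributes finitely many $y$, so this constructible set has dimension at most $N(D+1)<n$.

There are only finitely many choices of $N$ and $Q$. On the other hand, the image of $F$ in $\mathbb C^n$ is the $\mathbb Q$-span of a $\mathbb C$-basis, and so it is Zariski dense. Hence some $\alpha\in F$ avoids all these sets. ∎
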